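# A COMPLEXITY DICHOTOMY FOR A CLASS OF CONVEX STOCHASTIC CONTROL PROBLEMS WITH CONTROLLED VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the data a randomized algorithm needs to solve a strongly convex, non-Markovian stochastic control problem with accuracy $\varepsilon$. The dimensions are fixed. Drift and volatility are linear in the control and do not depend on the state. The control cost is quadratic, the state costs are convex and Lipschitz with bounded Lipschitz Hessians, and the data are Lipschitz functionals of the Brownian path. If the set of control values is an affine subspace, a recursive second order version of the Sakawa-Shindo algorithm has cost polynomial in $1/\varepsilon$. For every other closed convex set, with at least two states, two Brownian motions and a large enough bound on the data, the optimal cost is $\exp(\Theta(\log^2(1/\varepsilon)))$. This order is attained by a Monte Carlo version of the original algorithm.

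## 1. INTRODUCTION

The algorithm of Sakawa and Shindo [19] was analysed in [4] and carried over to diffusions in [16]. Bonnans, Gianatti and Silva [5] proved that it converges linearly for a class of strongly convex problems with linear dynamics, even if the coefficients are random and the control acts on the volatility. Each iteration, however, solves a Backward Stochastic Differential Equation (BSDE) exactly. When the data depend on the whole past of the noise this is an infinite dimensional task, so the number of iterations does not measure the cost. This paper studies that cost, for the Sakawa-Shindo algorithm and for all its competitors.

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. The state $y(t)\in\mathbb R^n$ and the cost associated with a control $u(t)\in\mathbb R^r$ are

$$dy(t)=B_0(t,W)u(t)\,dt+\sum_{j=1}^m B_j(t,W)u(t)\,dW^j(t),\qquad y(0)=0, \tag{1.1}$$

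$$J(u)=\mathbb E\Big\{\int_0^T\big[\tfrac12|u(t)|^2+\ell(y(t),t,W)\big]dt+g(y(T),W)\Big\}. \tag{1.2}$$

Given a nonempty closed convex set $U_{ad}\subset\mathbb R^r$, let $\mathcal U$ be the set of square integrable progressive processes with values in $U_{ad}$. We want to compute

$$J^*:=\inf\{J(u);\ u\in\mathcal U\}, \tag{1.3}$$

together with a nearly optimal control. A typical example is the hedging of a path dependent claim in an incomplete market.

The Hamiltonian is $\frac12|u|^2+\ell+u\cdot(B_0^\top p+\sum_{j\ge1}B_j^\top q_j)$. We allow a positive semidefinite matrix process $S$ in the penalty term.

**Algorithm:**

1. Choose $u^0\in\mathcal U$ and set $k=1$.
2. With $y$ the state of $u^{k-1}$, solve $dp=-\nabla_y\ell\,dt+q\,dW$, $p(T)=\nabla_yg$. Set $G=B_0^\top p+\sum_{j\ge1}B_j^\top q_j$.
3. Let $u^k(t)$ minimize $\frac12|u|^2+u\cdot G(t)+\frac12(u-u^{k-1}(t))\cdot S(t)(u-u^{k-1}(t))$ over $U_{ad}$.
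4. Increase $k$ and return to step 2.

When $S$ is a multiple of the identity, this is the method of [5].

Let $Q(\varepsilon)$ be the least number of pointwise evaluations of the data with which a randomized algorithm finds $J^*$ within $\varepsilon$, for all problems satisfying the convexity and regularity assumptions of Section 2. For small $\varepsilon$ we prove the following.

- For every $U_{ad}$, $\ Q(\varepsilon)\le\exp(C\log^2(1/\varepsilon))$ (Theorem 4.2).
- If $U_{ad}$ is an affine subspace, for instance $\mathbb R^r$, then $Q(\varepsilon)\le\varepsilon^{-C}$ (Theorem 5.3).
- If $U_{ad}$ is not an affine subspace, $n,m\ge2$, and the bound on the data is large enough, then $Q(\varepsilon)\ge\exp(c\log^2(1/\varepsilon))$ (Theorem 6.5).

Both upper bounds come with an $\varepsilon$-optimal control that is computed along the observed path. Thus the unconstrained problem has polynomial cost, although its Bellman equation is path dependent, degenerate and fully nonlinear. A single constraint such as $u\ge0$ rules out polynomial cost for every algorithm, and the Sakawa-Shindo method is then optimal up to the constant in the exponent.

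The reason for the dichotomy is the regularity of the value function in the state. In the affine case we show that it is $C^{2,\alpha}$. Values with error $\delta$ then give gradients with error $\delta^{(1+\alpha)/(2+\alpha)}$, and a control built from these gradients loses roughly the square of that error. The new exponent exceeds one precisely because $\alpha>0$. With a constraint the value function may be only $C^{1,1}$. A jump of its second derivative lets us nest about $\log(1/\varepsilon)$ hedging problems, each of which multiplies the cost by a power of $1/\varepsilon$.

The analyses of Pontryagin type methods in [5, 12, 13, 20] count iterations with exact adjoint states. Multilevel Picard methods give polynomial cost for semilinear Markovian equations [7, 9], where the volatility is not controlled, and for discounted problems in discrete time [1]. A lower bound for one such scheme is proved in [10]. Monte Carlo methods for non-Markovian control are developed in [15]. Closest to Theorem 4.2 are Zhang and Jaillet [22] and Cetin, Chen and Goldberg [6], who evaluate gradient iterates of multistage programs recursively along the observed path. That theorem combines their idea with a time discretization. Our main results are Theorems 5.3 and 6.5, for which we know of no published counterpart.

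The proofs borrow several ideas. The discretization uses Krylov's smoothing argument [14], with the exponent of [11]. The regularity proof adapts Meyers' perturbation argument [17]. Our choice of $S$ comes from Peng's second order Hamiltonian [18], which is also used algorithmically in [12]. That lookahead with an approximate value function acts as a Newton step is a theme of [3]. The simulation in Lemma 6.4 is that of Gavinsky, Lee, Santha and Sanyal [8].

Section 2 gives the assumptions and the model of computation. Section 3 discretizes time, and Section 4 analyses the Monte Carlo algorithm. Section 5 treats the affine case, and Section 6 proves the lower bound.

## 2. MAIN ASSUMPTIONS

Let $\mathcal W$ be the space of continuous paths $w:[0,T]\to\mathbb R^m$ with $w(0)=0$. Write $w^t=w(\cdot\wedge t)$ and
$$\mathbf d((t,w),(s,\bar w))=|t-s|^{1/2}+\|w^t-\bar w^s\|_\infty .$$
We fix $n,m,r$, the set $U_{ad}$, a point $u^\flat\in U_{ad}$, and numbers $L,T_0>0$. The letters $C,c$ denote positive constants that depend only on these objects and may change from line to line.

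**(H1)** Each $B_j:[0,T]\times\mathcal W\to\mathbb R^{n\times r}$ is bounded by $L$ and $L$-Lipschitz for $\mathbf d$.

**(H2)** For $\psi=\ell$, and for $\psi=g$ with $t=T$:

(a) $\psi(\cdot,t,w)$ is convex and $C^2$, $|\nabla_y\psi|\le L$, $|D^2_y\psi|\le L$, and $D_y^2\psi$ is $L$-Lipschitz in $y$.

(b) For each $y$, the maps $\psi(y,\cdot,\cdot)$ and $\nabla_y\psi(y,\cdot,\cdot)$ are $L$-Lipschitz for $\mathbf d$.

We denote by $\mathcal C$ the class of problems (1.3) with $T\le T_0$ that satisfy **(H1)**-**(H2)**.

A *query* is a triple $(y,t,w)$ with $w$ piecewise affine. Its answer consists of the values there of the $B_j$, of $\ell$ and $g$, and of their first two derivatives in $y$. An *algorithm* draws a random seed. It chooses its queries, the moment to stop and its output as Borel functions of $T$, the seed and the earlier answers. We define $Q(\varepsilon)$ as the least $q$ for which some algorithm, on every problem in $\mathcal C$, makes at most $q$ queries and returns a number within $\varepsilon$ of $J^*$ with probability at least $2/3$.

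We say that an algorithm *produces an $\varepsilon$-optimal control with $q$ queries* if its seed, independent of $W$, determines a control $\hat u\in\mathcal U$ with the following properties. The control is constant on the intervals $[t_i,t_{i+1})$ of a grid, and its value there is computed from $W(t_1),\dots,W(t_i)$. At most $q$ queries are made along any path. The mean of $J(\hat u)$ over the seed is at most $J^*+\varepsilon$.

**Remark 2.1.** (i) Unlike [5, Section 5], we do not let the dynamics depend on the state, and we require Lipschitz state costs and regularity in the path. Uncontrolled terms in the drift and the volatility are covered by replacing $U_{ad}$ with $U_{ad}\times\{1\}$.

(ii) The class $\mathcal C$ is stable under conditioning. The problem started at time $s$ from a state $y$, with past $w^s$, becomes a problem in $\mathcal C$ with horizon $T-s$ after a translation. If $w$ is piecewise affine, a query to the new problem is a query to the old one.

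## 3. TIME DISCRETIZATION

This section reduces (1.3) to a discrete problem with polynomially many steps. Let $h=T/N$, $t_i=ih$ and $\Delta W_i=W(t_{i+1})-W(t_i)$. Let $\mathbb E_i$ be the conditional expectation given $\Delta W_0,\dots,\Delta W_{i-1}$. A sequence $(u_i)$ is *adapted* if each $u_i$ is a function of these increments. We identify it with a piecewise constant control.

Fix a starting step $i$, a state $y$ and a path $w$. Let $W^h$ equal $w$ on $[0,t_i]$ and then follow the piecewise affine interpolation of the increments of $W$. Set
$$\Gamma_k=hB_0(t_k,W^h)+\sum_{j\ge1}B_j(t_k,W^h)\Delta W_k^j,\qquad (\mathcal Lu)_l=\sum_{i\le k<l}\Gamma_ku_k .$$
Put $\mu_l=h$ and $\psi_l=\ell(\cdot,t_l,W^h)$ for $l<N$, and $\mu_N=1$, $\psi_N=g(\cdot,W^h)$. With $(u,v)=\mathbb E\sum_kh\,u_k\cdot v_k$ and the associated norm $\|\cdot\|$, the discrete cost is
$$\tfrac12\|u\|^2+\mathbb E\sum_{l=i}^N\mu_l\psi_l(y_l),\qquad y_l=y+(\mathcal Lu)_l. \tag{3.1}$$
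Its minimum over adapted $U_{ad}$-valued sequences is $V_i(y,w)$. For $i=0$ and $y=0$ we denote the cost by $J_h(u)$ and its minimum by $J_h^*$.

The Burkholder-Davis-Gundy inequality gives, for $1<p<\infty$,
$$\mathbb E\max_l|(\mathcal Lu)_l|^p\le C_p\,\mathbb E\Big(\sum_kh|u_k|^2\Big)^{p/2}. \tag{3.2}$$
The second term of (3.1) is convex in $u$, with gradient
$$G_k(u)=h^{-1}\,\mathbb E_k\Big[\Gamma_k^\top\sum_{l>k}\mu_l\nabla\psi_l(y_l)\Big]. \tag{3.3}$$
By (3.2) and duality, $G$ is bounded by $C$ and $C$-Lipschitz for $\|\cdot\|$.

**Lemma 3.1.** *The function $V_i$ is convex and $C^1$ in $y$. Both $V_i$ and $\nabla_yV_i$ are $C$-Lipschitz in $(y,w)$. There is $R\ge|u^\flat|$, independent of $h,i,y,w$ and of the problem in $\mathcal C$, such that the minimizer of (3.1) takes its values in $U_R:=\{u\in U_{ad};\ |u|\le R\}$.*

*Proof.* The cost is jointly convex in $(y,u)$, so $V_i$ is convex. The minimizer $u^*$ is the projection of $-G(u^*)$ on the admissible set, whence $\|u^*\|\le C$.

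Change $(y,w)$ by an amount $\delta$. The operator $\mathcal L$ changes by at most $C\delta$ in norm. Hence, on bounded sets of controls, the cost and $G$ change by at most $C\delta$. By strong convexity $u^*$ moves by at most $C\delta$, and so does the optimal state $y^*$ in $L^2$. Therefore $V_i$ and the vector $\mathbb E\sum_l\mu_l\nabla\psi_l(y_l^*)$ are Lipschitz. By convexity and optimality this vector is a subgradient of $V_i$. Being continuous, it is the gradient.

By dynamic programming, it remains to bound the minimizer $u\in U_{ad}$ of $\frac h2|u|^2+\mathbb E V_{i+1}(y+\Gamma_iu,W^h)$. Let $v=u-u^\flat$. Optimality and the monotonicity of $\nabla_yV_{i+1}$ give
$$h\,u\cdot v\le-\mathbb E\big[\nabla_yV_{i+1}(y+\Gamma_iu,W^h)\cdot\Gamma_iv\big]\le-\mathbb E\big[\nabla_yV_{i+1}(y+\Gamma_iu^\flat,W^h)\cdot\Gamma_iv\big].$$
The last gradient is within $C\sqrt h$ in $L^2$ of the bounded deterministic vector $\nabla_yV_{i+1}(y,w^{t_i})$. Since $|\mathbb E\Gamma_i|+\mathbb E|\Gamma_i|^2\le Ch$, we get $u\cdot v\le C|v|$, and so $|v|\le C$. $\square$

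For a control $u$ with values in $U_R$, let
$$\Xi^u(t)=\Big(W(t),\ \int_0^tu\,ds,\ \int_0^tu\otimes dW,\ \int_0^t|u|^2ds\Big).$$

**Lemma 3.2.** *Let $h\le1$, $kh\le T_0$, and let $\varphi$ be $1$-Lipschitz. Define $v_0=\varphi$ and $v_{i+1}(x)=\min_{a\in U_R}\mathbb E\,v_i(x+\Xi^a(h))$. Then, for every progressive $u$ with values in $U_R$,*
$$v_k(0)\le\mathbb E\,\varphi(\Xi^u(kh))+Ch^{1/4}.$$

*Proof.* The function $v(t,x)=v_{\lfloor t/h\rfloor}(x)$, $t\ge0$, is $1$-Lipschitz in $x$. Since $|v_{i+l}-v_i|\le\sup_u\mathbb E|\Xi^u(lh)|$, we have $|v(t,x)-v(s,x)|\le C(|t-s|+h)^{1/2}$ for $|t-s|\le1$. Also,
$$v(t+h,x)\le\mathbb E\,v(t,x+\Xi^a(h))\quad\text{for all }a\in U_R. \tag{3.4}$$

Let $\eta=h^{1/4}$. Let $\tilde v(t,x)$ be the average of $v(t+\eta^2s,x+\eta z)$ against a smooth probability density compactly supported in $\{0<s<1,\ |z|<1\}$. Then $\tilde v$ satisfies (3.4), $|\tilde v-v|\le C\eta$, and $|\partial_t^iD_x^j\tilde v|\le C\eta^{1-2i-j}$ for $1\le2i+j\le4$.

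The generator $\mathcal G^a$ of $\Xi^a$ has bounded constant coefficients. Expanding (3.4) to second order in $h$ gives $\partial_t\tilde v\le\mathcal G^a\tilde v+Ch\eta^{-3}$. Itô's formula for $\tilde v(kh-t,\Xi^u(t))$ then yields $\tilde v(kh,0)\le\mathbb E\,\tilde v(0,\Xi^u(kh))+C\eta$. $\square$

**Proposition 3.3.** *We have $|J(u)-J_h(u)|\le Ch^{1/4}$ for adapted sequences with values in $U_R$. Moreover, $|J^*-J_h^*|\le Ch^{1/36}$.*

*Proof.* Let $\pi$ be a grid whose intervals have length $\tau$, except that the last may be shorter. For $u\in\mathcal U$, define $J^\pi(u)$ by replacing $W$ in the data with its interpolation on $\pi$, and by freezing $B_j$ and $\ell$ at the left end of each interval. The largest oscillation of $W$ on an interval of $\pi$ has fourth moment at most $C\tau$. Hence
$$|J(u)-J^\pi(u)|\le C(1+\|u\|_\infty)\,\tau^{1/4}. \tag{3.5}$$
This proves the first assertion and, with Lemma 3.1, that $J^*\le J_h^*+Ch^{1/4}$.

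Bounded adapted $U_{ad}$-valued sequences on dyadic grids are dense in $\mathcal U$, and $J$ is continuous. So $\limsup J_h^*\le J^*$ along these grids. By Lemma 3.1 and (3.5), $J^*$ is therefore the infimum of $J$ over controls with values in $U_R$.

Fix such a control $u$. We may assume that $h$ is small. Take for $\pi$ a subgrid of $(t_i)$ with $\tau\in[h^{1/9},2h^{1/9}]$. It has $N_0\le C/\tau$ intervals. Then $J^\pi(u)=\mathbb EF(X_1,\dots,X_{N_0})$, where the $X_l$ are the increments of $\Xi^u$ on $\pi$ and $F$ does not depend on $u$.

In the definition of $F$, project each increment of $\int u\,ds$ and of $\int u\,dW^j$ on the unit ball. These increments have fourth moments at most $C\tau^2$, so the expectation changes by at most $C\tau$. The new function $\varphi_{N_0}$ is $CN_0$-Lipschitz in each variable.

Going backwards, let $\varphi_l(x_1,\dots,x_l)$ be the number $v_k(0)$ obtained from $\varphi=\varphi_{l+1}(x_1,\dots,x_l,\cdot)$, where $kh$ is the length of the next interval. The Lipschitz bound is preserved. Applying Lemma 3.2 conditionally on each interval gives
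$$\varphi_0\le\mathbb E\,\varphi_{N_0}(X_1,\dots,X_{N_0})+CN_0^2h^{1/4}.$$
Measurable choices of the minimizers define an adapted $U_R$-valued sequence for which the expectation of $\varphi_{N_0}$ equals $\varphi_0$. By (3.5),
$$J_h^*\le J(u)+C(\tau^{1/4}+\tau^{-2}h^{1/4})\le J(u)+Ch^{1/36}.\qquad\square$$

## 4. CONVERGENCE OF THE MONTE CARLO ALGORITHM

We describe the algorithm on a *block* of steps $i_0\le i<i_1$, with given initial data $(y,w)$. The block problem is (3.1) stopped at $i_1$, with $\mu_{i_1}=1$ and $\psi_{i_1}=V_{i_1}(\cdot,W^h)$. Its minimum is $V_{i_0}(y,w)$, and its minimizer $u^*$ has values in $U_R$. By Lemma 3.1, its map $G$ is bounded and $\Lambda$-Lipschitz for a constant $\Lambda$.

Let $S_i$ be bounded, adapted, symmetric positive semidefinite matrices, and let $u^0\equiv u^\flat$. At iteration $k$ we draw two objects, independently of each other and of everything else:

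- $M$ independent copies of the sequence of Brownian increments;
- a random Borel function $\hat p^k$, bounded by $C$, whose distance to $\nabla_yV_{i_1}$ at each point has root mean square at most $\beta$.

For each $i$ and each copy, form the path that uses the observed increments before step $i$ and those of the copy from step $i$ on. Along this path, compute the state $(y_l)$ of $u^{k-1}$ and the vector
$$h^{-1}\Gamma_i^\top\Big[\sum_{i<l<i_1}h\nabla\psi_l(y_l)+\hat p^k(y_{i_1},W^h)\Big]. \tag{4.1}$$
Let $\hat G_i^k$ be the average of these $M$ vectors, and set
$$u_i^k=\operatorname{argmin}\big\{\tfrac12|u|^2+u\cdot\hat G_i^k+\tfrac12(u-u_i^{k-1})\cdot S_i(u-u_i^{k-1});\ u\in U_R\big\}. \tag{4.2}$$

The same copies and the same $\hat p^k$ are used for all $i$ and all observed paths. Thus, given the draws, $u^k$ is an adapted sequence. Write $d^k=u^k-u^*$, and let $[\![\,\cdot\,]\!]$ be the root mean square of $\|\cdot\|$ over the draws.

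**Lemma 4.1.** *We have*
$$[\![\hat G^k-G(u^{k-1})]\!]\le C\big(\beta+(hM)^{-1/2}\big), \tag{4.3}$$
$$((I+S)d^k,d^k)\le\big(Sd^{k-1}-\hat G^k+G(u^*),\,d^k\big). \tag{4.4}$$
*If each $S_i$ is obtained from at most one query, computing $u^K$ along a path takes at most $(CN^2M)^K$ queries and evaluations of the $\hat p^k$.*

*Proof.* Fix the earlier draws and $\hat p^k$. Let $\tilde G$ be (3.3) at $u^{k-1}$, with $\hat p^k$ in place of $\nabla_yV_{i_1}$. By (3.2) and duality,
$$\|\tilde G-G(u^{k-1})\|^2\le C\,\mathbb E\big|(\hat p^k-\nabla_yV_{i_1})(y_{i_1},W^h)\big|^2 .$$
The mean of the right side over $\hat p^k$ is at most $C\beta^2$. Given the observed path, the $M$ vectors (4.1) are independent, with mean $\tilde G_i$ and second moment at most $C/h$. This proves (4.3).

Inequality (4.4) is the sum of the optimality conditions
$$(u^k+\hat G^k+S(u^k-u^{k-1}),\,d^k)\le0,\qquad-(u^*+G(u^*),\,d^k)\le0 .$$

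Finally, computing $u^k$ along one path requires $u^{k-1}$ along at most $NM+1$ paths, and at most $CN^2M$ further queries and evaluations. $\square$

**Theorem 4.2.** *For the class $\mathcal C$, with any $U_{ad}$, and for $\varepsilon\le1/2$,*
$$Q(\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big).$$
*The iteration (4.2) with $S=\Lambda I$ produces an $\varepsilon$-optimal control within the same bound.*

*Proof.* Use a single block. Then $V_N=g$, and we take $\hat p^k=\nabla_yg$, $\beta=0$. Since $G$ is the $\Lambda$-Lipschitz gradient of a convex function, $\Lambda I-G$ is $\Lambda$-Lipschitz. Lemma 4.1 gives
$$(1+\Lambda)[\![d^k]\!]\le\Lambda[\![d^{k-1}]\!]+C(hM)^{-1/2}.$$
The cost $J_h$ is $C$-Lipschitz on controls with values in $U_R$. By Proposition 3.3, the means of $J(u^K)$ and $J_h(u^K)$ differ from $J^*$ by at most
$$C\big(h^{1/36}+(1+1/\Lambda)^{-K}+(hM)^{-1/2}\big).$$
In the proof of (4.3), the sampling term is in fact at most $C(N/M)^{1/2}$, and we use this form so that $M$ does not depend on how small $T$ is. The error is then at most $\varepsilon/2$ for suitable $N,M\le\varepsilon^{-C}$ and $K\le C\log(1/\varepsilon)$.

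The realized discrete cost of a control bounded by $R$ has variance at most $C$. Averaging $C\varepsilon^{-2}$ independent runs therefore estimates $J^*$. The count in Lemma 4.1 concludes the proof. $\square$

## 5. POLYNOMIAL COST IN THE AFFINE CASE

Throughout this section $U_{ad}=u^\flat+E$, where $E$ is a linear subspace. We first improve Lemma 3.1. No nondegeneracy of the noise is assumed.

**Lemma 5.1.** *There is a constant $\alpha\in(0,1]$ such that $V_i$ is $C^2$ in $y$ and, with $P=D_y^2V_i$ and $\theta=\alpha/(2+\alpha)$,*
$$\big|V_i(y+z,w)-V_i(y,w)-\nabla_yV_i(y,w)\cdot z-\tfrac12z\cdot P(y,w)z\big|\le C|z|^{2+\alpha}, \tag{5.1}$$
$$|P(y,w)-P(\bar y,\bar w)|\le C\big(|y-\bar y|+\|w-\bar w\|_\infty\big)^\theta. \tag{5.2}$$
*The constants do not depend on $h$ or $i$.*

*Proof. Step 1: a linear estimate.* Let $\mathbb L^p$ be the space of $E$-valued random sequences, adapted or not, normed by the $L^p$ norm of $(\sum_kh|v_k|^2)^{1/2}$. Let $\mathbb K^p$ be the analogous space of $\mathbb R^n$-valued sequences with weights $\mu_l$.

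Stein's inequality [21, Chapter IV] states that $(v_k)\mapsto(\mathbb E_kv_k)$ is bounded on $\mathbb L^p$ for $1<p<\infty$, with a bound independent of the filtration. Let $\mathcal M$ be this map followed by $\mathcal L$. By (3.2), $\mathcal M:\mathbb L^p\to\mathbb K^p$ is bounded. By duality, so is $\mathcal M^*:\mathbb K^p\to\mathbb L^p$.

Let $a=(a_l)$ be any random symmetric matrices with $0\le a_l\le LI$, and put $\mathcal A=\mathcal M^*a\mathcal M$. On $\mathbb L^2$ this operator is self-adjoint, with $0\le\mathcal A\le\Lambda_1I$ for a constant $\Lambda_1$. Hence
$$\mathcal T=(\Lambda_1I-\mathcal A)/(1+\Lambda_1)$$
has norm at most $\Lambda_1/(1+\Lambda_1)$ on $\mathbb L^2$, and at most $C$ on $\mathbb L^4$.

Complexify, and apply the Riesz-Thorin theorem for Hilbert-valued functions [2, Theorem 5.1.2]. There is $p\in(2,3]$, independent of $a$ and $h$, such that $\mathcal T$ has norm at most $1-c$ on $\mathbb L^p$. Since $I+\mathcal A=(1+\Lambda_1)(I-\mathcal T)$, the Neumann series for its inverse converges on both $\mathbb L^2$ and $\mathbb L^p$. Consequently, if $z\in\mathbb R^n$ and an adapted $v\in\mathbb L^2$ satisfy
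$$v+\mathcal M^*a(z+\mathcal Mv)=0, \tag{5.3}$$
then $\|v\|_{\mathbb L^p}\le C|z|$, and by (3.2)
$$\mathbb E\max_l|z+(\mathcal Lv)_l|^p\le C|z|^p. \tag{5.4}$$

*Step 2: the expansion.* Let $u^*,y^*$ be optimal from $(y,w)$. The admissible controls are $u^*+v$, with $v$ adapted and $E$-valued. The derivative of the cost at $u^*$ vanishes in these directions. With $x=z+\mathcal Lv$, it follows that $V_i(y+z,w)-V_i(y,w)-\nabla_yV_i(y,w)\cdot z$ equals
$$\min_v\Big\{\tfrac12\|v\|^2+\mathbb E\sum_l\mu_l\big[\psi_l(y_l^*+x_l)-\psi_l(y_l^*)-\nabla\psi_l(y_l^*)\cdot x_l\big]\Big\}. \tag{5.5}$$

Replace each bracket by $\frac12x_l\cdot D^2\psi_l(y_l^*)x_l$. The minimum becomes a quadratic form $\frac12z\cdot P(y,w)z$, with $0\le P\le CI$. Each bracket changes by at most $L\min(|x_l|^2,|x_l|^3)\le L|x_l|^p$.

The minimizer of the quadratic problem solves (5.3) with $a_l=D^2\psi_l(y_l^*)$. The minimizer of (5.5) solves (5.3) with $a_l=\int_0^1D^2\psi_l(y_l^*+sx_l)\,ds$. Both satisfy (5.4). Inserting each one in the other problem proves (5.1) with $\alpha=p-2$.

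*Step 3: continuity of $P$.* For a unit vector $e$ and $\eta>0$, (5.1) gives
$$e\cdot P(y,w)e=\eta^{-2}\big[V_i(y+\eta e,w)+V_i(y-\eta e,w)-2V_i(y,w)\big]+O(\eta^\alpha). \tag{5.6}$$
As $V_i$ is Lipschitz, the values of $P$ at two points at distance $\delta$ differ by at most $C(\delta\eta^{-2}+\eta^\alpha)$. Taking $\eta=\delta^{1/(2+\alpha)}$ gives (5.2). Finally, (5.6) identifies the continuous function $P$ with the distributional Hessian of $V_i$. $\square$

The next proposition turns any algorithm into a more accurate one, with a polynomial overhead.

**Proposition 5.2.** *There is $\delta_0\in(0,1/2)$ such that, for $\delta\le\delta_0$,*
$$Q(\delta^{1+\theta/4})\le\delta^{-C}\,(1+Q(\delta)).$$
*A $\delta^{1+\theta/4}$-optimal control can be produced within the same bound.*

*Proof.* Take $N=\lceil T_0\delta^{-72}\rceil$, $M=\lceil N\delta^{-2}\rceil$ and $\tau=\delta^{\theta/2}$. Split the steps into at most $C/\tau$ blocks of duration at most $\tau$.

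*Step 1: derivatives of the value function.* By Remark 2.1(ii) and Proposition 3.3, $V_i(y,w)$ is within $C\delta^2$ of the value of a problem in $\mathcal C$. Take the median of $C\log(1/\delta)$ runs of an algorithm attaining $Q(\delta)$. This estimates $V_i(y,w)$ within $C\delta$, except with probability $\delta^2$.

Now use central differences with step $\eta=\delta^{1/(2+\alpha)}$. By (5.1), except with probability $C\delta^2$, we obtain

- $\nabla_yV_i$ within $C(\delta/\eta+\eta^{1+\alpha})\le C\delta^{(1+\theta)/2}$;
- $D_y^2V_i$ within $C(\delta/\eta^2+\eta^\alpha)\le C\delta^\theta$, using polarization.

Project the first estimate on a ball containing all the gradients. Viewed as a function of $(y,w)$ for a fixed seed, it is an admissible $\hat p^k$ in Section 4, with $\beta=C\delta^{(1+\theta)/2}$. Project the second estimate on the positive semidefinite matrices.

*Step 2: one block.* Let a block start at $i_0$ from $(y,w)$ and end at $i_1$. Let $\hat P$ be the estimate of $D_y^2V_{i_1}(y,w^{t_{i_0}})$. Run (4.2), with fresh draws and with
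$$S_i=\sum_{j\ge1}B_j(t_i,W^h)^\top\hat P\,B_j(t_i,W^h).$$
Condition on a value of $\hat P$ whose error is at most $C\delta^\theta=C\tau^2$. We claim that, for every adapted $u$ with values in $U_R$ and $d=u-u^*$,
$$\|G(u)-G(u^*)-Sd\|\le C\tau^{\theta/4}\|d\|+C\delta. \tag{5.7}$$

Let $\bar d$ be adapted with $\|\bar d\|=1$, and put $x=\mathcal Ld$, $\bar x=\mathcal L\bar d$. Then
$$(G(u)-G(u^*),\bar d)=\mathbb E\sum_{l=i_0}^{i_1}\mu_l\big(\nabla\psi_l(y_l)-\nabla\psi_l(y_l^*)\big)\cdot\bar x_l .$$
The terms with $l<i_1$ sum to $O(\tau\|d\|)$. For the last term, let
$$D=|y_{i_1}-y|+|y_{i_1}^*-y|+\|(W^h)^{t_{i_1}}-w^{t_{i_0}}\|_\infty .$$
The controls are bounded, so $\mathbb ED^q\le C_q\tau^{q/2}$ for every $q$. Taking $q$ large gives $\mathbb E[D^2\mathbf 1_{D>\tau^{1/4}}]\le C\delta^2$. By (5.2), the boundedness of the Hessian and $|x_{i_1}|\le D$,
$$\big|\nabla\psi_{i_1}(y_{i_1})-\nabla\psi_{i_1}(y_{i_1}^*)-\hat Px_{i_1}\big|\le C\tau^{\theta/4}|x_{i_1}|+CD\,\mathbf 1_{D>\tau^{1/4}} .$$
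The drift parts of $x_{i_1}$ and $\bar x_{i_1}$ have $L^2$ norms at most $C\sqrt\tau\|d\|$ and $C\sqrt\tau$. Itô's isometry therefore gives
$$\mathbb E[\hat Px_{i_1}\cdot\bar x_{i_1}]=(Sd,\bar d)+O(\sqrt\tau\|d\|).$$
This proves (5.7).

Since $S\ge0$, Lemma 4.1, with sampling term $C(N/M)^{1/2}\le C\delta$, and (5.7) yield
$$[\![d^k]\!]\le C\delta^{\theta^2/8}[\![d^{k-1}]\!]+C\delta^{(1+\theta)/2}.$$
For small $\delta$, the *fixed* number $K=\lceil16/\theta^2\rceil$ of iterations gives $[\![d^K]\!]^2\le C\delta^{1+\theta}$. The same bound holds without conditioning on $\hat P$, because $\|d^K\|\le C$ and the excluded event has probability at most $C\delta^2$.

The block cost has a $C$-Lipschitz gradient. As $U_{ad}$ is affine, its derivative at $u^*$ in the direction $d^K$ is zero. So the mean block cost of $u^K$ exceeds $V_{i_0}(y,w)$ by at most $C\delta^{1+\theta}$.

*Step 3: all blocks.* Define $\hat u$ by applying Step 2 on each block in turn, from the current discrete state and path, with independent draws. The intermediate values of $V_i$ telescope. Hence the mean of $J_h(\hat u)-J_h^*$ is at most
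$$C\tau^{-1}\delta^{1+\theta}=C\delta^{1+\theta/2}.$$
By Proposition 3.3, the same bound holds for the mean of $J(\hat u)-J^*$. Averaging the realized discrete cost over $\lceil\delta^{-4}\rceil$ independent runs estimates $J^*$ within $C\delta^{1+\theta/2}$ with probability at least $2/3$. For small $\delta$ these errors are below $\delta^{1+\theta/4}$.

Since $K$ is fixed and $N,M\le\delta^{-C}$, Lemma 4.1 gives the stated number of queries. $\square$

**Theorem 5.3** (Polynomial cost). *Let $U_{ad}$ be an affine subspace. Then, for the class $\mathcal C$ and $\varepsilon\le1/2$,*
$$Q(\varepsilon)\le\varepsilon^{-C},$$
*and an $\varepsilon$-optimal control can be produced with $\varepsilon^{-C}$ queries.*

*Proof.* Let $\delta_{k+1}=\delta_k^{1+\theta/4}$. Theorem 4.2 gives $Q(\delta_0)\le C$. By Proposition 5.2,
$$1+Q(\delta_k)\le C\prod_{l<k}\delta_l^{-C}\le C\delta_k^{-4C/\theta}.$$
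Take the first $k$ with $\delta_k\le\varepsilon$. Either $k=0$ or $\delta_k\ge\varepsilon^{1+\theta/4}$, and the bound on $Q$ follows. One more application of Proposition 5.2 gives the control. $\square$

**Remark 5.4.** Started from the algorithm of Theorem 4.2, the recursion is explicit. The number of arithmetic operations on real numbers obeys bounds of the same form, if Gaussian draws, finite dimensional projections and the problems (4.2) have unit cost. The exponent is large, and we have not tried to optimize it.

## 6. LOWER BOUND IN THE CONSTRAINED CASE

In this section $U_{ad}$ is not affine, $n,m\ge2$ and $T=T_0$. We use only two coordinates of the state and of $W$. We first reduce (1.3) to a scalar hedging problem, and then construct its target.

Let $u^\circ$ be in the relative interior of $U_{ad}$, and let $u^\partial$ be a nearest point of the relative boundary. Put $\rho=|u^\circ-u^\partial|$ and $e=(u^\circ-u^\partial)/\rho$. Within its affine hull, $U_{ad}$ contains the ball of centre $u^\circ$ and radius $\rho$. A supporting hyperplane at $u^\partial$ must be tangent to this ball, so $e\cdot(u-u^\partial)\ge0$ on $U_{ad}$.

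Let $T_1=T/3$ and $T_2=2T/3$. Let $(\bar u(t),\beta_1(t))$ equal $(u^\circ,1)$ on $[0,T_1]$ and $(u^\partial,0)$ on $[T_2,T]$, and be affine in between. Let $\beta_0$ be the positive multiple of $(t-T_2)^+$ with $\int\beta_0^2=1$. For a scalar control $v$, set
$$Y_v(t)=\int_0^t\beta_0v\,ds+\int_0^t\beta_1v\,dW^1 .$$
By integration by parts, $Y_{e\cdot\bar u}(T)=\zeta(W)$ for a Lipschitz functional $\zeta$.

Fix a smooth function $\gamma$ with $\gamma(x)=x^2/2$ on $[-1,1]$, $0\le\gamma''\le1$, and $\gamma''$ compactly supported. Given a $2$-Lipschitz functional $\tilde\xi$ on $\mathcal W$, consider
$$dy_1=\beta_0\,e\cdot u\,dt+\beta_1\,e\cdot u\,dW^1,\qquad dy_2=-\bar u\cdot u\,dt,$$
$$\ell=0,\qquad g(y,w)=\gamma\big(y_1-\zeta(w)-\tilde\xi(w)\big)+y_2. \tag{6.1}$$
This problem is in $\mathcal C$ if $L\ge L_0$, where $L_0$ depends only on $U_{ad}$ and $T_0$.

Define
$$I(v,\xi)=\mathbb E\Big[\tfrac12\int_0^Tv^2dt+\gamma(Y_v(T)-\xi)\Big],\qquad \mathcal V=\{v;\ v\ge0\text{ on }[T_2,T]\},$$
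and $\bar J=J+\frac12\int|\bar u|^2$. For $u\in\mathcal U$, the control $v=e\cdot(u-\bar u)$ is in $\mathcal V$, and
$$\bar J(u)\ge I(v,\tilde\xi(W)). \tag{6.2}$$
Conversely, let $v\in\mathcal V$ be bounded by $\rho$ and vanish on $(T_1,T_2)$. Then $u=\bar u+ve$ is admissible and gives equality in (6.2).

**A random tree.** Fix an integer $K\ge1$ and put $\nu=8^K$. A *word* is a sequence $a=(a_1,\dots,a_{\nu^2})$ of letters $a_k=(a_k^1,a_k^2)\in\{\pm1\}^2$. Consider the tree of height $K$ in which the children of each inner node are indexed by the pairs $(a,\iota)$, with $a$ a word and $1\le\iota\le4\nu$. Leaves have height $0$.

Each node has a *type* in $\{1,2\}$, and the type of the root is uniform. The children of a node of type $b$ receive their types as follows, with new randomness at each node.

1. Draw an independent fair sign $s(a_1,\dots,a_{k-1})$ for each proper prefix of a word, including the empty one.
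2. Let $X(a)$ be the projection on $[-1,1]$ of $\ \nu^{-1}\sum_{k=1}^{\nu^2}s(a_1,\dots,a_{k-1})\,a_k^b$.
3. Independently for each $a$, give type 1 to a uniformly chosen set of $\nu(2+X(a))$ children $(a,\iota)$, and type 2 to the others.

Divide $[0,T_1]$ into $K$ *rounds* of $\nu^2+\log_2(16\nu)$ equal steps. There are $N\le2^{CK}$ steps, of length $h=T_1/N$. A path $w$ descends the tree from the root, one level per round. In each round, the signs of the first $\nu^2$ increments of $(w^1,w^2)$ form a word $a$. The signs of the remaining increments of $w^2$ encode $\iota\in\{1,\dots,16\nu\}$. (A zero increment counts as positive.)

If $\iota>4\nu$, the descent stops and $\xi(w)=0$. Otherwise it moves to the child $(a,\iota)$. If it reaches a leaf, then $\xi(w)=1$ for type 1 and $\xi(w)=0$ for type 2.

For any choice of the signs $s$, the variable $X(a)$ of a uniform word has the same law. We write $X$ for a variable with this law. It is symmetric, and $\mathbb E|X|\ge3/32$ by the Paley-Zygmund inequality.

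Put $\phi(x)=\frac14x^2+\frac14(x^+)^2$ and $\Phi_\xi(y)=\frac12y^2+\phi(y-\xi)$. Starting from $f_0^1=\Phi_1$ and $f_0^2=\Phi_0$, define
$$F_j(y,x)=\tfrac34\Phi_0(y)+\tfrac{2+x}{16}f_j^1(y)+\tfrac{2-x}{16}f_j^2(y),$$
$$f_{j+1}^1(y)=\min\{\mathbb EF_j(Z(X),X);\ \mathbb EZ(X)=y\},\qquad f_{j+1}^2(y)=\mathbb EF_j(y,X). \tag{6.3}$$
The minimizer $Z$ is characterized by
$$\partial_yF_j(Z(x),x)=\lambda,\qquad\mathbb EZ(X)=y, \tag{6.4}$$
and $(f_{j+1}^1)'(y)=\lambda$. Thus the inverse of $(f_{j+1}^1)'$ is an average of the inverses of the $\partial_yF_j(\cdot,x)$. By induction, the difference quotients of every $(f_j^b)'$ lie in $[3/2,2]$.

**Lemma 6.1.** *Fix any realization of the tree with root of type $b$. Let $I_0$ be $I$ with $\gamma(x)$ replaced by $x^2/2$. Then $\min_{\mathcal V}I_0(\cdot,\xi(W))=f_K^b(0)$. There is a minimizer $v^*$ with the following properties.*

*It vanishes on $(T_1,T_2)$, it is bounded by $C2^K$ on $[T_2,T]$, and $|Y_{v^*}(T)-\xi(W)|\le2^K$. On each step of $[0,T_1]$,*
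$$v^*(t)=2c_i\,\mathfrak n_{t_{i+1}-t}\big(W^1(t)-W^1(t_i)\big),\qquad|c_i|\le2^K, \tag{6.5}$$
*where $c_i$ is $\mathcal F_{t_i}$-measurable and $\mathfrak n_s$ is the centred Gaussian density of variance $s$.*

*Proof.* Let $x=Y_v(T_2)-\xi$. By the Cauchy-Schwarz inequality, the optimal cost on $[T_2,T]$ is
$$\min_{z\ge0}\tfrac12z^2+\tfrac12(x+z)^2=\phi(x),$$
attained by $v=\beta_0x^-/2$. By Jensen's inequality, $v=0$ is optimal on $(T_1,T_2)$. By Itô's isometry, it remains to minimize $\mathbb E\,\Phi_\xi(Y_v(T_1))$.

We show by induction on $j$ that the minimum of this expectation, from a node of height $j$ and type $b$ and a state $y$, is $f_j^b(y)$. This is clear for $j=0$. Consider a node of height $j+1$ and type $b$.

The summands defining $X$ are independent fair signs. So the martingale generated by any function of $X$ has increments of the form $c_i\operatorname{sign}(\Delta W_i^b)$. Moreover,
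$$\operatorname{sign}(\Delta W_i^b)=\int_{t_i}^{t_{i+1}}2\,\mathfrak n_{t_{i+1}-t}\big(W^b(t)-W^b(t_i)\big)\,dW^b(t).$$
Hence every function of $X$ is a constant plus an integral against $W^b$. Likewise, every function of $\iota$ is a constant plus an integral against $W^2$.

Let $Y$ be the state at the moment when the word is complete. At the end of the round, the remaining cost is at least $\Phi_0$, $f_j^1$ or $f_j^2$ of the current state, according to $(a,\iota)$. This follows from Jensen's inequality in the first case and from the induction hypothesis in the others. While $\iota$ is read, the state moves by an integral against $W^1$, which has mean zero given $\iota$ and the past. By Jensen's inequality, twice, the cost is at least
$$\mathbb EF_j(Y,X)\ge\mathbb EF_j(\mathbb E[Y|X],X).$$

For $b=2$ we have $\mathbb E[Y|X]=y$, by orthogonality of the two kinds of integrals. The bound is then $f_{j+1}^2(y)$, and it is attained with $v=0$ in this round. For $b=1$ the bound is at least $f_{j+1}^1(y)$. This value is attained by replicating $Z(X)$ and then taking $v=0$ while $\iota$ is read.

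It remains to prove the bounds. At $y=0$, $Z$ takes a nonnegative and a nonpositive value, so $\lambda$ lies between the extreme values of $\partial_yF_j(0,\cdot)$. By induction, $|(f_j^b)'(0)|\le1/2$. For general $y$, (6.4) then gives $|Z|\le\frac23(2|y|+1)$. Hence $|Y_{v^*}|\le2^K-1$ on $[0,T_1]$, and the stated bounds follow. $\square$

The next lemma uses the jump of $\phi''$ at zero, which comes from the constraint.

**Lemma 6.2.** *We have $f_K^2(0)-f_K^1(0)\ge2^{-24K}$.*

*Proof.* Let $\kappa_j=(f_j^1)'(0)-(f_j^2)'(0)$, so that $|\kappa_0|=1/2$. Let $Z=Z(X)$ and $\lambda$ solve (6.4) at $y=0$. Since $\partial_yF_j(0,x)=(f_{j+1}^2)'(0)+\kappa_jx/16$,
$$\partial_yF_j(Z,X)-\partial_yF_j(0,X)=\kappa_{j+1}-\kappa_jX/16. \tag{6.6}$$
The left side is at most $2|Z|$ in absolute value. By the symmetry of $X$,
$$\mathbb E|Z|\ge|\kappa_j|\,\mathbb E|X|/32\ge2^{-9}|\kappa_j|.$$

Next, $\Phi_0'(z)=\frac32z+\frac12z^+$, while $(f_j^b)'(z)-(f_j^b)'(0)\ge\frac32z-\frac12z^-$. Taking expectations in (6.6) and using $\mathbb EZ=0$, we get
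$$\kappa_{j+1}\ge\tfrac38\mathbb EZ^+-\tfrac18\mathbb EZ^-=\tfrac18\mathbb E|Z|\ge2^{-12}|\kappa_j|.$$
Finally, for $j=K-1$, strong convexity and (6.4) give
$$f_K^2(0)-f_K^1(0)\ge\mathbb E\big[-\lambda Z+\tfrac34Z^2\big]\ge\tfrac34\big(2^{-9}|\kappa_{K-1}|\big)^2\ge2^{-24K}.\qquad\square$$

We now make the target Lipschitz. For $\eta>0$, let
$$\tilde\xi(w)=\xi(w)\min\Big\{\eta,\ \min_{i<N,\ j\in\{1,2\}}|w^j(t_{i+1})-w^j(t_i)|\Big\}.$$
The second factor is $2$-Lipschitz. If two paths $w,\bar w$ have different signs, this factor is at most $2\|w-\bar w\|_\infty$ for both. Hence $\tilde\xi$ is $2$-Lipschitz.

**Lemma 6.3.** *There is a constant $C_1$ such that, for $\eta=2^{-C_1K}$ and every tree with root of type $b$, problem (6.1) satisfies*
$$\big|\inf_{\mathcal U}\bar J-\eta^2f_K^b(0)\big|\le\tfrac14\eta^22^{-24K}.$$

*Proof.* All norms below are $L^2$ norms. Take $C_1$ so large that $\eta\le h$ and $\eta2^K\le1$. By homogeneity, $\eta v^*$ minimizes $I_0(\cdot,\eta\xi)$ on $\mathcal V$. Its terminal error lies in $[-1,1]$, so $I$ and $I_0$ have the same value and derivative there. By convexity, $\eta v^*$ also minimizes $I(\cdot,\eta\xi)$ on $\mathcal V$, with value $\eta^2f_K^b(0)$.

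Comparison with $v=0$ shows that, for either target $\eta\xi$ or $\tilde\xi$, only controls with $\|v\|\le\eta$ matter. Since $|\gamma'(x)|\le|x|$, the function $I$ is $C\eta$-Lipschitz in both arguments when their norms are at most $\eta$. Also,
$$\|\tilde\xi-\eta\xi\|^2\le C\eta^2N\eta h^{-1/2}. \tag{6.7}$$
With (6.2), this gives $\inf\bar J\ge\eta^2f_K^b(0)-2^{CK}\eta^{5/2}$.

For the opposite bound, let $v$ equal $\eta v^*$, except that $v=0$ during the last $\eta$ units of time of each step. By Lemma 6.1, $|v|\le C2^K\sqrt\eta$, which is at most $\rho$ for large $C_1$. So $\bar u+ve$ is admissible. For $0<s\le h$,
$$\mathbb E\,\mathfrak n_s(W^1(h-s))^2\le\mathfrak n_s(0)\,\mathfrak n_h(0)\le(sh)^{-1/2}.$$
By (6.5), $\|v-\eta v^*\|^2\le C\eta^24^KN(\eta/h)^{1/2}$. With (6.7), we obtain $\inf\bar J\le\eta^2f_K^b(0)+2^{CK}\eta^{9/4}$. Enlarging $C_1$ concludes the proof. $\square$

**Lemma 6.4.** *Suppose that a randomized procedure sees the tree only by asking for the types of leaves, and finds the type of the root with probability at least $2/3$. Then its expected number of questions is at least $\frac13(2^K/9)^K$.*

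*Proof. Step 1: one node.* Fix $q\le2^K$ distinct children of a node and prescribe their types. Let $\pi_b$ be the probability of this prescription when the node has type $b$. We claim that
$$|\log(\pi_1/\pi_2)|\le4q^2/\nu. \tag{6.8}$$

Consider the words of these children. At most $q-1$ of their prefixes are continued by more than one letter. Couple the signs $s^1,s^2$ used for the two types as follows. At a prefix continued by a single letter $a_k$, put $s^2=s^1a_k^1a_k^2$. Elsewhere put $s^2=s^1$. Both families consist of independent fair signs. At the prefixes of the first kind, $s^2a_k^2=s^1a_k^1$. So the two values of $\nu X(a)$ differ by at most $2q$ for each of our words.

Given the signs, the types are sampled without replacement. The probability of the prescription is a product of $q$ factors
$$\frac{\nu(2\pm X(a))-i}{4\nu-i'},$$
where the sign and the integers $0\le i,i'<q$ depend only on the prescription. Each numerator is at least $\nu/2$. Under the coupling, the two products therefore differ by a factor of at most $(1+4q/\nu)^q$. This proves (6.8).

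Now let $p_b$ be the conditional probability that a given child has type 1, given the types of fewer than $2^K$ of its siblings, when the parent has type $b$. Applying (6.8) to the numerator and the denominator gives
$$|p_1-p_2|\le8\cdot4^K/\nu=8\cdot2^{-K}. \tag{6.9}$$

*Step 2: moving up one level.* Consider a procedure that asks for types at height $j<K$, without repetition. We simulate it while asking only for types at height $j+1$. Given all types at greater heights, the families of siblings at height $j$ are independent, and the law of each depends only on the type of its parent.

To answer a question, draw a fresh uniform variable in $[0,1]$. Answer "type 1" if it is below $p_b$, where $b$ is the type of the parent and $p_b$ is conditioned on the earlier answers in that family. The joint law of the answers and the type of the root is unchanged.

For the first $2^K$ questions in a family, $b$ is needed only if the uniform variable falls between $p_1$ and $p_2$. By (6.9), this has conditional probability at most $8\cdot2^{-K}$. If a family receives more than $2^K$ questions, we ask for $b$ once. The number of such families is at most $2^{-K}$ times the number of questions. Thus the expected number of questions is multiplied by at most $9\cdot2^{-K}$.

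*Step 3: the root.* Let $\bar q$ be the original expected number of questions. After $K$ simulations, we have a procedure that can ask only for the type of the root. It does so with probability $\pi\le(9\cdot2^{-K})^K\bar q$. Its probability of success is at most $(1+\pi)/2$, so $\pi\ge1/3$. $\square$

**Theorem 6.5** (Optimal cost under a constraint). *Let $U_{ad}$ be a nonempty closed convex set that is not an affine subspace. Assume $n,m\ge2$ and $L\ge L_0(U_{ad},T_0)$. Then, for the class $\mathcal C$ and all small $\varepsilon$,*
$$\exp\big(c\log^2(1/\varepsilon)\big)\le Q(\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big).$$

*Proof.* The upper bound is Theorem 4.2. Let $K$ be the largest integer with $\varepsilon\le\frac182^{-(2C_1+24)K}$. For small $\varepsilon$ we have $K\ge c\log(1/\varepsilon)$.

Run an algorithm attaining $Q(\varepsilon)$ on problem (6.1), built from the random tree. Only $\tilde\xi$ depends on the tree, and each value $\tilde\xi(w)$ requires the type of at most one leaf. So each query can be answered with at most one question. By Lemmas 6.2 and 6.3, an estimate of $J^*$ within $\varepsilon$ determines the type of the root, by comparison with a threshold that does not depend on the tree. Lemma 6.4 gives $Q(\varepsilon)\ge\frac13(2^K/9)^K$. $\square$

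**Remark 6.6.** (i) The lower bound also holds for producing an $\varepsilon$-optimal control bounded by $1/\varepsilon$. For (6.1), if such a control uses $q$ queries, its realized cost can be sampled with $q+1$ questions about leaves. This cost has variance at most $C\varepsilon^{-4}$. Hence $C\varepsilon^{-6}$ samples estimate $J^*$ within $2\varepsilon$, and the proof above applies.

(ii) The proof of the lower bound is unchanged if $\gamma(x)=x^2/2$ on the whole line. So it also applies to linear-quadratic problems with a control constraint, deterministic matrices, and a Lipschitz target as the only random datum.
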